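# Beyond the Kite: A Cube Root Law for Isotone and Invariant Inclusion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kite inclusion function halves the worst case error of the optimal centered form and is inclusion isotone, but its center is defined by a fixed point equation. We determine how far it can be improved with $N$ function values and one derivative enclosure $[L,U]$, $L<0<U$. We consider all deterministic, adaptive, Borel measurable methods that are isotone and invariant under translations and under a common rescaling of the two axes. Relative to the optimal centered form, their least worst case error is $\min\{1,(\rho/N)^{1/3}\}$ within a factor of 10, where $\rho=(U-L)^2/|LU|$. If either isotonicity or invariance is dropped, the error is $O(1/N)$. Merely to match the error of the kite, a method of this class needs a number of function values proportional to $\rho$. An inclusion function of optimal order is constructed by averaging centered forms.

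**Keywords:** inclusion function, inclusion isotonicity, kite, centered form, lower bound.

## 1. Introduction

Interval branch-and-bound methods for the problem $\min_{x\in X}f(x)$ rely on lower bounds of $f$ over subintervals of $X$. A bound is called isotone if it never gets worse when the interval shrinks. For univariate $f$, Vinkó, Lagouanelle and Csendes [13] introduced the kite bound and proved that it is isotone when its center is optimal. That center solves an equation involving $f$, and their implementation approximates it. The aim of this paper is to find out what an isotone bound can achieve when every function value is counted, including those spent on locating the centers.

We write $Y=[a,b]$ for the current interval, $w=b-a$ for its width, and $D=[L,U]$ for an enclosure of the derivative. In a triple $(f,Y,D)$ it is always understood that $f\in C^1(Y)$ and $f'(Y)\subseteq D$. Arithmetic is exact. If $a=b$, $L\ge0$ or $U\le0$, one evaluation gives the exact minimum, and all our bounds return it. Thus we assume $a<b$ and $L<0<U$, and put

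$$p=\frac{U}{U-L},\qquad q=\frac{-L}{U-L},\qquad \kappa=qU=-pL,\qquad \rho=\frac1{pq}=\frac{U-L}{\kappa}.$$

The number $\rho\ge4$ measures the asymmetry of $D$.

*Definition 1.* An *$N$-point form* assigns to each triple a number $\Phi(f,Y,D)\le\min_Yf$, computed as follows. For $k=1,\dots,N$ a node $x_k\in Y$ is chosen as a function of $a,b,y_1,\dots,y_{k-1}$, and $y_k=f(x_k)$ is evaluated. The result is $\varphi(a,b,y_1,\dots,y_N)$. The node functions and $\varphi$ are arbitrary Borel functions, which may depend on $D$.

Upper bounds, and hence inclusion functions, are obtained by applying a form to $-f$.

*Definition 2.* A form is *isotone* if $\Phi(f,Y,D)\ge\Phi(f,Z,D')$ for all pairs of triples with $Y\subseteq Z$ and $D\subseteq D'$. It is *$D$-isotone* if this holds for one given $D=D'$. It is *invariant* if

$$\Phi(\tilde f,\lambda Y+\mu,D)=\lambda\Phi(f,Y,D)+\nu$$

whenever $\lambda>0$ and $\tilde f(\lambda x+\mu)=\lambda f(x)+\nu$.

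An isotone form together with an isotone inclusion function $F'$ of $f'$ gives an isotone inclusion function of $f$. Since $F'$ may be constant, $D$-isotonicity is necessary for this. Invariance says that the result depends neither on the origin nor on the common unit of the axes. Every form discussed in [13] has this property.

*Definition 3.* The *error constant* of a lower bound $\Phi$ is

$$e(\Phi,D)=\sup_{f,Y}\frac{\min_Yf-\Phi(f,Y,D)}{\kappa w}.$$

The optimal centered form has error constant $1$, and the optimal kite has $1/2$. Let $e_N(D)$ be the infimum of the error constants of the isotone, invariant $N$-point forms. We prove that, for all $N\ge1$ and $L<0<U$,

$$\frac1{10}\min\Big\{1,\Big(\frac\rho N\Big)^{1/3}\Big\}\ \le\ e_N(D)\ \le\ \min\Big\{1,\,10\Big(\frac\rho N\Big)^{1/3}\Big\},\tag{1}$$

and also $e_N(D)\ge\max\{p,q\}^{N-1}$. By the last inequality, no form of this class improves the constant $1$ uniformly in $D$, however large the fixed number $N$ is.

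Section 2 reviews the known forms and related results. The lower bounds are proved in Section 3 and the upper bound in Section 4.

## 2. Known forms and their error constants

### 2.1. Centered forms, boundary value forms and the kite

Baumann [1] showed that the lower bound of the centered form $f(c)+D(Y-c)$ is greatest at $c=pa+qb$. His bound and that of the linear boundary value form [6] are

$$\underline F_{CF}(Y)=f(pa+qb)-\kappa w,\qquad \underline F_{LBVF}(Y)=pf(a)+qf(b)-\kappa w.$$

Both have error constant $1$, attained for constant $f$.

Baumann's form is isotone. Its partial derivatives in $a$ and $b$ are $pf'+\kappa\ge0$ and $qf'-\kappa\le0$. Moreover, shrinking $D$ cannot lower the centered form at any fixed center, so it cannot lower the maximum over all centers.

The kite with center $c$ is

$$\underline F_K(Y,c)=\min\{\underline F_{LBVF}([a,c]),\ \underline F_{LBVF}([c,b])\},$$

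with the same $D$ in both terms. The optimal center $c^*$ makes the two terms equal, and the optimal kite is isotone [13, Theorems 1 and 2]. Its error constant is $1/2$: the midpoint already guarantees this value, and for constant $f$ no center does better.

The implementation in [13] uses an explicit approximation of $c^*$, which equals the midpoint when $f(a)=f(b)$. This approximation loses isotonicity.

*Example.* Let $D=[-1,3]$, so that $p=\kappa=3/4$. Take a smooth $f$ with $f'\in D$, $f(3)=-2$ and $f(0)=f(4)=f(6)=f(8)=0$. The approximate centers of $[0,8]$ and $[0,6]$ are $4$ and $3$, and

$$\underline F_K([0,8],4)=-3,\qquad \underline F_K([0,6],3)=-15/4.$$

The smaller interval receives the worse bound.

### 2.2. Subdivision

With only one of our two requirements, subdivision attains the classical order $1/N$ of Lipschitz optimization [10].

PROPOSITION 1. *Let $N\ge2$. There is an invariant $N$-point form with $e\le1/N$, and there is an isotone $N$-point form with $e\le2/(N-1)$.*

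*Proof.* Cut $Y$ into cells and take the least of their Baumann bounds. For the first claim use $N$ equal cells.

For the second, cut at the multiples of $d$, where $d$ is the least integer power of $2$ with $d\ge w/(N-1)$. There are at most $N$ cells, each shorter than $2w/(N-1)$. If $Y\subseteq Z$, every cell of $Y$ lies in a cell of $Z$. Thus isotonicity is inherited from Baumann's form. □

### 2.3. Related results

The isotonicity of the mean value form with the midpoint as center is due to Caprani and Madsen [2]. Hertling [5] proved that formulas in the four interval operations cannot in general converge faster than quadratically. His result concerns the order in $w$, whereas (1) concerns the dependence on $N$.

Our problem also occurs, in another language, for scalar conservation laws with flux function $f$. For $a\le b$ the number $\min_{[a,b]}f$ is the Godunov flux, and $D$-isotonicity is the monotonicity of a numerical flux. Comparing formulas shows that $\underline F_{LBVF}$ is the flux of Harten, Lax and van Leer [4], and that for $L=-U$ the optimal kite is the FORCE flux.

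Toro and Billett [11] showed that FORCE is the least dissipative monotone convex combination of the Lax–Friedrichs and Lax–Wendroff fluxes. The multistage (MUSTA) fluxes [12] spend further evaluations to approach the Godunov flux, and their simplest versions are not monotone [9, Section 4.2]. Lower bounds for the error of monotone difference schemes in terms of the mesh size are also known [8]. These results concern particular families of formulas or schemes on a mesh. We know of no earlier bound beyond the order $1/N$ for arbitrary adaptive methods.

Two ideas below are borrowed. The last estimate in the proof of Theorem 1 adapts the two-potential argument of Paterson, Peres, Thorup, Winkler and Zwick [7] for the overhang of a stack of blocks. Algorithm 1 follows the multistage idea of [12], and its analysis uses the standard comparison argument for monotone schemes [3].

## 3. The lower bound

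In this section $D$ is fixed and $\Phi$ is an invariant, $D$-isotone $N$-point form.

The idea is to shrink the interval in many small steps, using a different function $f$ at each step. The bound cannot decrease along the way. If the final data are a copy of the initial data contracted toward a point of height $h$, then invariance forces the bound to be at most $h$. We show that each evaluation excludes only a few such points.

### 3.1. States

A *state* is a vector $z=(a,b,y_1,\dots,y_N)$ with $a<b$. It determines the nodes $x_k(z)$, the *data points* $(x_k(z),y_k)$ and the result $\varphi(z)$. A map $G(x,y)=(\lambda x+\mu,\lambda y+\nu)$ with $\lambda>0$ acts on states by

$$Gz=(\lambda a+\mu,\ \lambda b+\mu,\ \lambda y_1+\nu,\dots,\lambda y_N+\nu).$$

Without changing $\Phi$ we may assume that the nodes of every state are distinct and that

$$x_k(Gz)=\lambda x_k(z)+\mu,\qquad \varphi(Gz)=\lambda\varphi(z)+\nu.\tag{2}$$

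Indeed, if a node is requested again, use its stored value and spend the evaluation on the first unused point $a+jw/N$. To obtain (2), run the resulting procedure on $[0,1]$ for the function $t\mapsto(f(a+wt)-y_1)/w$, and transform the nodes and the result back. This is possible because the first node does not depend on $f$. It gives the same bound by invariance.

A state is *regular* if all slopes between its data points lie in the open interval $(L,U)$. Any finite set of points with distinct abscissas and with this slope property has a smooth interpolant $f$ with $L<f'<U$. To construct one, let $f'$ be a smooth bump of constant sign and of the required integral between consecutive points, and zero elsewhere.

Let $\Gamma(z)=(z,x_1(z),\dots,x_N(z),\varphi(z))$ and

$$S_\delta(z)=\{z':\|\Gamma(z')-\Gamma(z)\|_\infty<\delta\}.$$

We call $z$ *typical* if $S_\delta(z)$ has positive Lebesgue measure for every $\delta>0$. Each nontypical state lies in a null set $\Gamma^{-1}(Q)$, where $Q$ is an open box with rational vertices. Hence almost every state is typical. By (2), the maps $G$ preserve typicality. Fubini's theorem therefore shows that $(0,1,y)$ is typical for almost every $y\in\mathbb R^N$.

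### 3.2. The effect of one function value

Put $V(s)=\max\{-Ls,-Us\}$. This function is nonnegative, subadditive and positively homogeneous. The $k$-th evaluation gives the information $f(t)\ge y_k-V(t-x_k)$. The next lemma shows that $\Phi$ can use this information only in an averaged way.

LEMMA 1. *Let $z=(a,b,y_1,\dots,y_N)$ be typical and regular, with nodes $x_k$. There are functions $u_0,\dots,u_N:[a,b]\to[-\infty,\infty)$ such that $u_0\equiv-\infty$, $\varphi(z)\le u_N(t)$ for all $t$, and*

$$u_k(t)\le\max\Big\{\sum_j\theta_ju_{k-1}(t_j),\ \ y_k-\sum_j\theta_jV(t_j-x_k)\Big\}\tag{3}$$

*whenever $1\le k\le N$ and $t=\sum_j\theta_jt_j$ is a convex combination of points of $[a,b]$ with positive weights.*

*Proof.* Write $S_\delta=S_\delta(z)$. A pair of states $z',z''$ is a *$k$-step* if $[a'',b'']\subseteq[a',b']$ and, for each $i\le k$,

$$y_i''-y_i'=s_i\,\big(x_i(z'')-x_i(z')\big)\quad\text{for some }s_i\in(L,U).$$

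A *$k$-chain* is a finite sequence of states in which consecutive states form $k$-steps.

For small $\delta$,

$$\varphi(z')\le\varphi(z'')\quad\text{for every $N$-step with }z',z''\in S_\delta.\tag{4}$$

To see this, consider the data points of both states together. Two points with different indices have a slope in $(L,U)$, since $z$ is regular and $\delta$ is small. Two points with the same index coincide or have slope $s_i$. So a single function $f$ with $f'\in D$ interpolates all of them. Applied to $f$, the form produces $z'$ on $[a',b']$ and $z''$ on $[a'',b'']$. Now (4) follows from $D$-isotonicity.

For a point $P=(t,h)$ and $0<\varepsilon<1$, let $G_{P,\varepsilon}$ be the contraction $Q\mapsto(1-\varepsilon)Q+\varepsilon P$ of the plane. A *plan* is a list $\mathcal A_\varepsilon$ of affine maps of $\mathbb R^{N+2}$, of fixed finite length and containing the identity, whose members all tend to the identity as $\varepsilon\to0$. The set of images of $z'$ under these maps is denoted by $\mathcal A_\varepsilon z'$.

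We call $P$ *$k$-feasible* if there are a plan and a number $\delta>0$ with the following property. For all sufficiently small $\varepsilon$ and every $z'$ with $\mathcal A_\varepsilon z'\subseteq S_\delta$, there is a $k$-chain from $z'$ to $G_{P,\varepsilon}z'$ inside $\mathcal A_\varepsilon z'$. The property persists when $\delta$ is decreased. We prove four facts about feasible points.

(i) *Every point with $a<t<b$ is $0$-feasible.* For small $\delta$ the single step from $z'$ to $G_{P,\varepsilon}z'$ will do.

(ii) *The $k$-feasible points form a convex set.* Let $P=\sum_{j=1}^m\theta_jP_j$ be a convex combination of such points with positive weights. Direct multiplication gives

$$G_{P,\varepsilon}=G_{P_m,\varepsilon_m}\circ\dots\circ G_{P_1,\varepsilon_1},\qquad \varepsilon_j=\frac{\theta_j\varepsilon}{1-\varepsilon\sum_{i>j}\theta_i}.$$

Put $z^{(0)}=z'$ and $z^{(j)}=G_{P_j,\varepsilon_j}z^{(j-1)}$. For each $j$, take the plan of $P_j$ at the parameter $\varepsilon_j$ and precede its maps by $z'\mapsto z^{(j-1)}$. Together these lists form a plan. With the least of the numbers $\delta$, the chains from $z^{(j-1)}$ to $z^{(j)}$ exist and can be concatenated.

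After loops are removed from each piece, the number of steps is at most the length $r$ of this plan. In particular, it is bounded independently of $\varepsilon$ and $z'$.

(iii) *If the points $P_j=(t_j,h_j)$ are $(k-1)$-feasible, and their convex combination $P=\sum_j\theta_jP_j=(t,h)$ satisfies*

$$-\sum_j\theta_jV(t_j-x_k)<h-y_k<\sum_j\theta_jV(x_k-t_j),\tag{5}$$

*then $P$ is $k$-feasible.*

Take the $(k-1)$-chain constructed in (ii). We shall change the $k$-th value of its intermediate states. This affects none of the first $k$ nodes, so the result is still a $(k-1)$-chain.

From the first state to the last, the $k$-th value has to change by $\Delta=\varepsilon(h-y_k')$. Suppose that the $k$-th node moves by $d_l$ in the $l$-th step. In a $k$-step the value may then stay unchanged, fall by any amount less than $V(d_l)$, or rise by any amount less than $V(-d_l)$.

By (2), between $z^{(j-1)}$ and $z^{(j)}$ the node moves in total by $\varepsilon_j(t_j-x_k(z^{(j-1)}))$. Subadditivity gives, for either sign,

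$$\sum_lV(\pm d_l)\ge\sum_j\varepsilon_jV\big(\pm(t_j-x_k(z^{(j-1)}))\big).$$

Here $\varepsilon_j/\varepsilon\to\theta_j$, and all the states belong to $S_\delta$. Since (5) is strict, there is a $\gamma>0$ such that, for all small $\delta$ and $\varepsilon$,

$$\sum_lV(d_l)\ge-\Delta+\gamma\varepsilon,\qquad \sum_lV(-d_l)\ge\Delta+\gamma\varepsilon.$$

Fix an integer $R\ge r(|h-y_k|+\delta)/\gamma$, so that $r|\Delta|/R\le\gamma\varepsilon$. If $\Delta=0$, keep the $k$-th value constant. Otherwise divide $\Delta$ into $R$ equal portions, and at each step apply as many of the remaining portions as are allowed. Rounding wastes at most $|\Delta|/R$ of the allowance of a step, hence at most $\gamma\varepsilon$ in total. Thus all portions are used, and we obtain a $k$-chain from $z'$ to $G_{P,\varepsilon}z'$.

Each new state is an old one whose $k$-th value has been replaced by $y_k'+(i/R)\varepsilon(h-y_k')$ for some $i\in\{0,\dots,R\}$. This describes finitely many affine maps of $z'$, all tending to the identity. Adding them to the plan proves (iii).

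(iv) *If $P=(t,h)$ is $N$-feasible, then $\varphi(z)\le h$.* Fix a small $\delta$. The set $S_\delta$ is bounded and has positive measure. If affine maps $A_\varepsilon$ tend to the identity, the measure of $S_\delta\setminus A_\varepsilon^{-1}S_\delta$ tends to zero, as one sees by approximating the indicator function of $S_\delta$ in $L^1$ by continuous functions. For small $\varepsilon$ there is therefore a state $z'$ with $\mathcal A_\varepsilon z'\subseteq S_\delta$. By (4) and (2),

$$\varphi(z')\le\varphi(G_{P,\varepsilon}z')=(1-\varepsilon)\varphi(z')+\varepsilon h.$$

Hence $\varphi(z')\le h$ and $\varphi(z)\le h+\delta$. Letting $\delta\to0$ proves (iv).

Now define, for $a<t<b$,

$$u_k(t)=\inf\{h:(t,h)\text{ is $k$-feasible}\}.$$

Let $f$ interpolate the data of $z$, with $L<f'<U$. If $t$ is not a node, then $(t,f(t))$ is $k$-feasible for every $k$, by (i) and by (iii) with $m=1$. By (ii), $u_k$ is convex and bounded above on $(a,b)$. It is therefore either identically $-\infty$, or finite and continuous with finite limits at the endpoints. Extend it to $[a,b]$ by continuity. Facts (i) and (iv) give $u_0\equiv-\infty$ and $\varphi(z)\le u_N$.

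By continuity, it suffices to prove (3) for interior points $t_j$ that are not nodes. The numbers $\sum_j\theta_jh_j$ for which all $(t_j,h_j)$ are $(k-1)$-feasible form an interval with lower end $\sum_j\theta_ju_{k-1}(t_j)$. The numbers $h$ satisfying (5) form a second interval. Both intervals contain $\sum_j\theta_jf(t_j)$. Their intersection is thus nonempty, and its lower end is the right hand side of (3). By (iii), $(t,h)$ is $k$-feasible for every $h$ in the intersection. □

### 3.3. The cube root law

THEOREM 1. *Let $L<0<U$. Every invariant, $D$-isotone $N$-point form $\Phi$ satisfies the following.*

1. *$e(\Phi,D)\ge\max\{p,q\}^{N-1}$. If $a$ and $b$ are always among the nodes, the exponent can be replaced by $N-2$.*
2. *$e(\Phi,D)\ge\frac1{10}\min\{1,(\rho/N)^{1/3}\}$.*

*The estimates remain true if the supremum in Definition 3 is restricted to $Y=[0,1]$ and to polynomials of degree less than $N$.*

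*Proof.* Fix $\eta>0$. For $y\in\mathbb R^N$ let $f_y$ be the interpolation polynomial of the data of the state $(0,1,y)$. Its $k$-th Newton coefficient depends only on $y_1,\dots,y_k$, and is a nonconstant affine function of $y_k$. By Fubini's theorem, the set of $y$ for which all these coefficients are smaller in modulus than a given positive number has positive measure.

We can therefore choose a typical state $(0,1,y)$ such that $|f_y|<\eta$ and $L<f_y'<U$ on $[0,1]$. This state is regular. Apply Lemma 1 and put $g_k=\eta-u_k$. Then $g_0\equiv+\infty$ and

$$g_k\Big(\sum_j\theta_jt_j\Big)\ge\min\Big\{\sum_j\theta_jg_{k-1}(t_j),\ \sum_j\theta_jV(t_j-x_k)\Big\}.\tag{6}$$

In particular, all $g_k$ are nonnegative. Moreover,

$$\min_{[0,1]}f_y-\Phi(f_y,[0,1],D)\ge\sup g_N-2\eta.$$

As $\eta$ is arbitrary, it suffices to prove the stated bounds for $\sup g_N/\kappa$.

1\. For all $t$ and $x$,

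$$pV(t-x)+qV(-x)\ge-pL(t-x)+qUx=\kappa t.$$

Apply (6) to $pt=p\cdot t+q\cdot0$. It shows that $g_{k-1}(t)\ge-Lt$ implies $g_k(pt)\ge-Lpt$. Starting from $t=1$, we obtain $g_N(p^N)\ge-Lp^N=\kappa p^{N-1}$.

If $x_k=0$, then (6) with a single point gives $g_k(t)\ge\min\{g_{k-1}(t),-Lt\}$, so that step costs no factor $p$. Reflecting the interval gives the same statements with $q$ in place of $p$ and the node $1$ in place of $0$.

2\. Put $s=\max\{1,(N/\rho)^{1/3}\}$ and $n=\lceil4s\rceil$. We maintain numbers $c_0,\dots,c_n\in[0,1]$ with $c_0=c_n=0$ such that, after $k$ evaluations,

$$g_k(i/n)\ge\frac\kappa n\,c_i\qquad(0\le i\le n).\tag{7}$$

Initially $c_i=4i(n-i)/n^2$.

Consider the $k$-th evaluation. At a grid point $t$ with $V(t-x_k)\ge\kappa/n$, inequality (7) persists with the same $c_i$, by (6) with a single point. It also persists at $0$ and $1$. The set where $V(t-x_k)<\kappa/n$ is the open interval $(x_k-q/n,\ x_k+p/n)$. This has length $1/n$, so it contains at most one grid point.

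Suppose that it contains $i/n$ with $0<i<n$, and put $d=i/n-x_k$. Give the points $(i-1)/n$, $i/n$, $(i+1)/n$ the weights $1/\rho$, $1-2/\rho$, $1/\rho$. Since $|d|<1/n$, the corresponding mean of $V$ is

$$V(d)+\frac{U-L}{\rho}\Big(\frac1n-|d|\Big)\ \ge\ \kappa|d|+\kappa\Big(\frac1n-|d|\Big)=\frac\kappa n.$$

By (6), inequality (7) is preserved if $c_i$ is replaced by the weighted mean

$$c_i-\frac{m_k}\rho,\qquad\text{where } m_k=2c_i-c_{i-1}-c_{i+1}.$$

If no replacement is needed at the $k$-th evaluation, put $m_k=0$.

Now consider

$$I=\sum_{i=0}^nc_i,\qquad J=\sum_{i=1}^n(c_i-c_{i-1})^2,$$

and denote their values after $k$ evaluations by $I_k$ and $J_k$. Initially $I_0=2(n^2-1)/(3n)$, and summation by parts gives $J_0=8I_0/n^2$. The $k$-th evaluation decreases $I$ by $m_k/\rho$ and $J$ by $2(\rho-1)m_k^2/\rho^2$. Since $J_N\ge0$, the Cauchy–Schwarz inequality gives

$$(I_0-I_N)^2\le\frac N{\rho^2}\sum_km_k^2\le\frac{NJ_0}{2(\rho-1)}.$$

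We have $\rho-1\ge3\rho/4$, $N\le\rho s^3$ and $n^3-n\ge\frac{15}{16}n^3\ge60s^3$. Hence

$$\Big(1-\frac{I_N}{I_0}\Big)^2\le\frac{6N}{(\rho-1)(n^3-n)}\le\frac2{15}<\Big(\frac38\Big)^2.$$

Thus $I_N\ge\frac58I_0$, and at the end some $c_i$ is at least $I_N/(n-1)\ge5(n+1)/(12n)$. Using (7) and $n<4s+1$, we obtain

$$\frac{\sup g_N}\kappa\ge\frac5{12}\cdot\frac{n+1}{n^2}\ge\frac5{12}\cdot\frac{4s+2}{(4s+1)^2}=\frac5{48s}\Big(1-\frac1{(4s+1)^2}\Big)\ge\frac1{10s}.\qquad\square$$

### 3.4. Consequences for the kite

Let $(x_s,y_s)$ be the intersection of the lines $y=f(a)+L(x-a)$ and $y=f(b)+U(x-b)$. Then $x_s\in Y$ and $y_s=\underline F_{LBVF}(Y)$.

COROLLARY 1. *Fix $D$ with $L<0<U$, and let $\omega=\max\{U/|L|,\,|L|/U\}$.*

1. *An invariant, $D$-isotone $N$-point form with error constant at most $1/2$ has $N\ge1+\omega\ln2\ge\rho/3$.*
2. *Among the invariant, $D$-isotone forms that use $f(a)$, $f(b)$ and one further value, the least error constant is exactly $\max\{p,q\}$. It is attained by the kite with center $x_s$.*

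*Proof.* Put $\sigma=\max\{p,q\}=\omega/(\omega+1)$.

1\. By Theorem 1, $2\le(1+1/\omega)^{N-1}\le\exp((N-1)/\omega)$. Also $\rho=\omega+2+1/\omega\le\omega+3$.

2\. The lower bound is the first part of Theorem 1 with $N=3$. At the center $x_s$, the two terms of the kite are $py_s+qf(x_s)$ and $qy_s+pf(x_s)$. Since $y_s\le f(x_s)$,

$$\underline F_K(Y,x_s)=\sigma y_s+(1-\sigma)f(x_s)\ge\min_Yf-\sigma\kappa w.$$

When $Y$ shrinks and $D$ is fixed, neither of the two lines moves down. So if $x_s$ moves by $d$, then $y_s$ rises by at least $\min\{|L|,U\}|d|$, while $f(x_s)$ falls by at most $\max\{|L|,U\}|d|$. Since $\sigma\min\{|L|,U\}=(1-\sigma)\max\{|L|,U\}$, the bound does not decrease. □

Thus the defect seen in the Example cannot be repaired by a better invariant formula for the center. With three function values, a kite can keep both $D$-isotonicity and the constant $1/2$ only when $L=-U$.

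## 4. An inclusion function of optimal order

### 4.1. The averaged form

The following algorithm computes Baumann's bound on $n$ cells and then moves the common endpoints of the cells so as to balance neighboring bounds. Its result is the mean of all sampled values minus a fixed multiple of the width.

**Algorithm 1** Averaged form with integer parameters $n,K\ge1$

**Step 1.** Set $v_i=a+iw/n$ for $0\le i\le n$. Perform Steps 2 and 3, in this order, $K$ times.

**Step 2.** For $1\le i\le n$ compute $B_i=f(pv_{i-1}+qv_i)-\kappa(v_i-v_{i-1})$.

**Step 3.** For $0<i<n$ replace $v_i$ by $v_i+(B_i-B_{i+1})/(U-L)$.

**Step 4.** Let $\hat y$ be the mean of the $nK$ computed function values. Return

$$\Psi(f,Y,D)=\hat y-\kappa w\Big(\frac1n+\frac{\rho(n^2-1)}{6nK}\Big).$$

For $n=K=1$ this is Baumann's form.

LEMMA 2. *The averaged form is an invariant $nK$-point form. It is $D$-isotone for every $D$, and*

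$$e(\Psi,D)\le\frac1n+\frac{\rho(n^2-1)}{6nK}.\tag{8}$$

*Moreover, for fixed $n$ and $K$, $\Psi(f,Y,\lambda D)\le\Psi(f,Y,D)$ whenever $\lambda\ge1$.*

*Proof.* Extend $f$ to $\mathbb R$ by constants outside the largest interval under consideration. Its difference quotients then lie in $D$. Put $\tau=1/(U-L)$ and

$$B(u,v)=f(pu+qv)-\kappa(v-u)\qquad(u,v\in\mathbb R).$$

The difference quotients of $B$ lie in $[0,U]$ with respect to $u$ and in $[L,0]$ with respect to $v$. Hence the new value

$$v_i+\tau\big(B(v_{i-1},v_i)-B(v_i,v_{i+1})\big)$$

is nondecreasing in each of $v_{i-1},v_i,v_{i+1}$. It equals $v_i$ when the three are equal. So all $v_i$, and with them all nodes, stay in $Y$.

Introduce auxiliary variables $H_1,\dots,H_n$ with the initial values

$$H_i=a\sum_{j=i}^{n-1}\Big(1-\frac jn\Big)-b\sum_{j=1}^{i-1}\frac jn,$$

and in each round replace $H_i$ by $H_i+\tau B_i$. The identities $v_i=H_i-H_{i+1}$ for $0<i<n$ hold initially and are preserved. Together with $v_0=a$ and $v_n=b$, they express the new $H_i$ in terms of the old variables $H_j$ and of $a$ and $b$.

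By the bounds on the difference quotients of $B$, the new $H_i$ is nondecreasing in $H_{i-1}$, $H_{i+1}$ and $a$, and nonincreasing in $b$. Its difference quotients with respect to $H_i$ are at least $1-\tau U+\tau L=0$. It also does not decrease when $f$ is increased pointwise. By induction, each final $H_i$ is nondecreasing in $a$, nonincreasing in $b$, and nondecreasing in $f$ among functions with difference quotients in $D$.

Initially $\sum_iH_i=-w(n^2-1)/6$. In each round $\sum_i(v_i-v_{i-1})=w$. Hence the final values satisfy

$$\Psi(f,Y,D)=\frac{U-L}{nK}\sum_{i=1}^nH_i.$$

This proves that $\Psi$ is $D$-isotone and nondecreasing in $f$. Shrinking $Y$ to a point $t\in Y$ gives $\Psi(f,Y,D)\le f(t)$, so $\Psi$ is a valid lower bound. Invariance is clear from the algorithm, and (8) follows from $\hat y\ge\min_Yf$.

Finally, let $m=\min_Yf$ and $\lambda\ge1$. On $Y$ we have $f/\lambda\le f-(1-1/\lambda)m$. Therefore

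$$\Psi(f,Y,\lambda D)=\lambda\Psi(f/\lambda,Y,D)\le\lambda\Psi(f,Y,D)-(\lambda-1)m\le\Psi(f,Y,D).\qquad\square$$

For a budget of $M\ge1$ values, put $s=(M/\rho)^{1/3}$ and choose $n=\lceil s\rceil$ and $K=\lfloor M/n\rfloor$. If $s\le1$, the right hand side of (8) equals $1\le1/s$. If $s>1$, then $n^2-1\le3s^2$ and $nK\ge M-s\ge3M/4$, so the right hand side is at most $1/s+2/(3s)$. In both cases

$$0\le\min_Yf-\Psi(f,Y,D)\le E(D)\,w,\qquad E(D)=\frac53\,\kappa\Big(\frac\rho M\Big)^{1/3}.\tag{9}$$

The chosen parameters depend on $D$ only through the ratio $U/L$.

### 4.2. Varying derivative enclosures

In a branch-and-bound method the derivative enclosure shrinks together with the interval. The next theorem covers this situation and completes the proof of (1).

THEOREM 2. *For every $N\ge1$ there is an isotone, invariant $N$-point form $\Phi$ such that, for all $L<0<U$,*

$$e(\Phi,D)\le\min\{1,\,10(\rho/N)^{1/3}\}.$$

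*Proof.* For $N\le4$ take Baumann's form. For $N\ge5$ let $M=\lfloor(N-1)/2\rfloor\ge N/3$, and use $\Psi$ with the parameters that lead to (9).

The quantity $E(D)$ is a constant multiple of $|LU|^{2/3}(U-L)^{-1/3}$. Thus multiplying one endpoint of $D$ by $\lambda\ge1$ multiplies $E(D)$ by a factor between $\lambda^{1/3}$ and $\lambda^{2/3}$.

For $j\in\mathbb Z$, let $D_j$ be the smallest positive multiple of $[-1,8^j]$ that contains $D$, and put

$$\Psi_j(f,Y,D)=\Psi(f,Y,D_j)-E(D_j)\,w.$$

Enlarging $D$ multiplies both $D_j$ and $E(D_j)$ by some $\lambda\ge1$. By Lemma 2, each $\Psi_j$ is isotone and invariant. The same is then true of

$$\Phi=\max\Big\{\underline F_{CF},\ \sup_{j\in\mathbb Z}\Psi_j\Big\}.$$

With $m=\min_Yf$, inequality (9) gives

$$m-2E(D_j)w\le\Psi_j\le m-E(D_j)w.\tag{10}$$

Choose $i$ with $8^i\le U/|L|<8^{i+1}$. Then $D_j=[-8^{-j}U,\,U]$ for $j\le i$ and $D_j=[L,\,8^j|L|]$ for $j>i$. Consequently $E(D_j)\ge2E(D_i)$ for $j<i$, and $E(D_j)\ge2E(D_{i+1})$ for $j>i+1$. By (10), the supremum equals $\max\{\Psi_i,\Psi_{i+1}\}$. So $\Phi$ needs at most $2M+1\le N$ function values.

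One of $D_i$ and $D_{i+1}$ arises from $D$ by multiplying one endpoint by at most $\sqrt8$. For that interval $E(D_j)\le2E(D)$, and (10) yields

$$m-\Phi\le4E(D)w\le\frac{20}3\,3^{1/3}\Big(\frac\rho N\Big)^{1/3}\kappa w<10\Big(\frac\rho N\Big)^{1/3}\kappa w.$$

The term $\underline F_{CF}$ ensures $e(\Phi,D)\le1$. □

## 5. Summary

We have determined, within a constant factor, the best worst case accuracy of isotone and invariant bounds built from $N$ function values and one derivative enclosure. The error constant $1/2$ of the kite can be reduced to any $\varepsilon\in(0,1/2]$, and the number of function values needed for this is of order $\rho/\varepsilon^3$. When either requirement is dropped, $O(1/\varepsilon)$ values suffice. With the two endpoint values, one further value and a fixed derivative enclosure, the best constant is exactly $\max\{p,q\}$.

The lower bounds concern methods that are isotone for all $C^1$ functions with the given derivative enclosure. They say nothing about methods that exploit a formula for $f$ or bounds on higher derivatives. The exact asymptotic constant in (1) is not determined here.
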